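\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\evec}{\mathbf{e}_3}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\SO}{\mathbf{SO}(3)}
\newcommand{\SEn}{\mathbf{SE}_{n+2}(3)}
\newcommand{\SIMn}{\mathbf{SIM}_{n+2}(3)}
\newcommand{\RE}{R_{\bar{E}}}
\newcommand{\VE}{V_{\bar{E}}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\ym}{\mathring{y}_m}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}

\title{\LARGE \bf
A Linear-Systems Stability Analysis of a Synchronous Observer for Landmark-Inertial SLAM
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In Landmark-Inertial Simultaneous Localisation and Mapping (LI-SLAM), a magnetometer and intermittent GNSS supply the yaw and position that landmarks alone leave undetermined.
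This paper gives a short proof of the stability theorem of Saha, van Goor and Banavar for their observer with these sensors.
Written as an unnormalised quaternion, the attitude error obeys an exactly linear equation, so almost-global asymptotic stability and local exponential stability both follow from Gr\"onwall estimates.
We assume recurrent GNSS availability, bounded velocity, and a non-vertical magnetic field or a weaker excitation condition.
The original statement omits the last two assumptions, and we show that neither can simply be dropped.
Its gain inequality and its constraints on the initial auxiliary state are not needed.
\end{abstract}

\section{INTRODUCTION}

A robot performing Simultaneous Localisation and Mapping (SLAM) must build a map and locate itself in that map at the same time.
In LI-SLAM, its data come from an Inertial Measurement Unit (IMU) and from landmark positions seen in the body frame.
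These data determine neither yaw nor absolute position.
Observers that recover the remaining states almost globally were given in \cite{boughellaba, saha2025}.

Saha, van Goor and Banavar \cite{source} added a magnetometer and intermittent GNSS, using the synchronous architecture of \cite{vangoor2021, vangoor2025}.
Their main theorem asserts that the full error is almost-globally asymptotically stable (AGAS) and locally exponentially stable.
The proof uses a Lyapunov inequality for each sensor, a limiting argument for a discontinuous Lyapunov derivative, a linearisation, and an instability result from \cite{vangoor2023}.
The auxiliary state is controlled by entrywise bounds and a Schur complement, which restrict the gains and the initialisation.
A later version \cite{revised} removes the magnetometer, assumes bounded states and non-collinearity of two observer signals, and details the limiting argument.
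It treats the measure of the exceptional initial conditions by restricting to zero translation error.

Linear structure in attitude dynamics has several precedents.
The closest is due to Berkane and Tayebi \cite[Theorem 1]{berkane}, who showed that the Rodrigues vector of the error of the complementary filter \cite{mahony} obeys a linear equation when the gain is constant and the measurements are exact.
Related feedback systems were solved explicitly in \cite{markdahl}.
Our quaternion equation combines two classical facts: Wahba's cost is a quadratic form in the quaternion (Davenport, see \cite{markley}), and the gradient flow of a Rayleigh quotient is a normalised linear flow \cite{helmke}.
We estimate its solutions in the manner of Levinson \cite{levinson}.
Excitation conditions for attitude observers were studied in \cite{trumpf}.
For a visual-inertial observer, \cite{bouazza} shows that each initial velocity--gravity error admits at most one exceptional reduced attitude, which parallels our description of the exceptional set.

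This paper proves the theorem of \cite{source} by showing that the attitude error lifts to a linear system \emph{even when the translation error is non-zero}.
The vector part of the lift decays and its scalar part converges.
The limit is a non-zero linear function of the initial quaternion, so convergence fails exactly on a hyperplane.
This argument replaces the Lyapunov inequalities, the limiting argument, the linearisation and the instability analysis.
Besides the GNSS assumption of \cite{source}, it needs bounded velocity and an excitation condition.
The proof in \cite{source} uses boundedness and excitation without listing them as hypotheses, and the statement is false if either is omitted.
We show that gravity supplies the excitation whenever the velocity is bounded and the magnetic field is not vertical.
The same proof covers the theorem of \cite{revised}.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:problem} describes the system.
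Section \ref{sec:observer} recalls the observer, derives the linear equations and proves the theorem.
Section \ref{sec:examples} shows why the assumptions are needed.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\one, \mathbf{0}_n \in \mathbb{R}^n$ for the vectors of ones and zeros.
Signals are locally integrable, and differential equations hold almost everywhere.
The letter $c$ denotes a positive constant that may change from line to line.
It never depends on time, on the initial time, or on the state estimate.

\begin{definition}
A signal $\sigma : [0,\infty) \to \{0,1\}$ is \emph{temporally persistently exciting} (TPE) \cite{source} if, for some $T > \tau > 0$, each interval $[t,t+T)$ with $t>0$ contains an interval of length $\tau$ on which $\sigma = 1$.
A bounded symmetric matrix signal $H(t) \succeq 0$ is \emph{persistently exciting} (PE) if, for some $L, \beta > 0$, one has $\int_t^{t+L} H \succeq \beta I$ for all $t \ge 0$.
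\end{definition}

The following lemma is classical \cite{morgan}.
Appendix \ref{app:pe} recalls its proof.

\begin{lemma}\label{lem:pe}
If $H$ is PE, there is $\lambda > 0$ such that all solutions of $\dot{y} = -Hy$ satisfy $|y(t)| \le c e^{-\lambda(t-s)}|y(s)|$ for $t \ge s \ge 0$.
\end{lemma}

\subsection{Lie groups}

Elements of the group $\mathbf{SIM}_m(3)$ and of its Lie algebra are written, respectively, as
\begin{align*}
(R,V,A) = \begin{pmatrix} R & V \\ 0 & A \end{pmatrix}, \quad
(\Omega,W,S) = \begin{pmatrix} \Omega^\times & W \\ 0 & S \end{pmatrix}.
\end{align*}
Here $R \in \SO$, $V, W \in \mathbb{R}^{3\times m}$, $A \in \mathbf{GL}(m)$, $S \in \mathbb{R}^{m \times m}$, and $\Omega^\times y = \Omega \times y$ for $\Omega, y \in \mathbb{R}^3$.
The subgroup $\mathbf{SE}_m(3)$ has $A = I_m$ and its Lie algebra has $S = 0$.
In these cases we omit the third component.

\subsection{Quaternions}

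A quaternion $\xi = \eta + \varepsilon$ has scalar part $\eta \in \mathbb{R}$ and vector part $\varepsilon \in \mathbb{R}^3$.
Vectors multiply by $ab = -a^\top b + a \times b$, and the norm is multiplicative.
Each $\xi \ne 0$ defines a rotation $\Rot(\xi) y := \xi y \xi^{-1}$, and every rotation arises this way.
Its angle $\theta \in [0,\pi]$ satisfies $\tan(\theta/2) = |\varepsilon|/|\eta|$, and
\begin{align}\label{eq:trace}
\tr\big(\Rot(\zeta)^\top \Rot(\xi)\big) = \frac{4\langle \zeta, \xi\rangle^2}{|\zeta|^2|\xi|^2} - 1.
\end{align}
Differentiating $\xi y \xi^{-1}$ shows that $\ddt \Rot(\xi) = \Rot(\xi)\omega^\times$, where $\omega$ is the vector part of $2\xi^{-1}\dot{\xi}$.

\section{Problem Description}\label{sec:problem}

\subsection{LI-SLAM Dynamics and Measurements}

The robot has attitude $R \in \SO$, velocity $v$ and position $x$, and it observes $n \ge 1$ landmarks $p_i$.
With IMU readings $(\Omega, a)$ and gravity $g\evec \ne 0$, the dynamics are
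\begin{align*}
\dot{R} = R\Omega^\times, \quad \dot{v} = Ra + g\evec, \quad \dot{x} = v, \quad \dot{p}_i = 0.
\end{align*}
The landmark, magnetometer and GNSS measurements are
\begin{align*}
y_i = R^\top(p_i - x), \quad y_m = R^\top \ym, \quad y_x = \sigma x.
\end{align*}
The magnetic reference $\ym$ is a constant unit vector.
The GNSS availability $\sigma$ is assumed to be TPE throughout.

\subsection{Lie Group Interpretation}

Let $V = (v\ x\ p_1 \cdots p_n)$ and $X = (R,V) \in \SEn$, and set
\begin{gather*}
C_v = \begin{pmatrix} 1 \\ 0 \\ \mathbf{0}_n \end{pmatrix}, \quad
C_x = \begin{pmatrix} 0 \\ 1 \\ \mathbf{0}_n \end{pmatrix}, \quad
C = \begin{pmatrix} \mathbf{0}_n^\top \\ \one^\top \\ -I_n \end{pmatrix}, \\
W_G = g\evec C_v^\top, \qquad S_N = -C_v C_x^\top .
\end{gather*}
With $U = (\Omega, aC_v^\top)$, $G = (0,W_G)$ and $N = (0,0,S_N)$,
\begin{align}\label{eq:system}
\dot{X} = (G+N)X + X(U-N).
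\end{align}
Also $x = VC_x$ and $Y := (y_1 \cdots y_n) = -R^\top V C$.

\section{Observer Design}\label{sec:observer}

\subsection{Synchronous Observer Architecture}

The observer is that of \cite{source}.
Its estimate $\hat{X} = (\hat{R},\hat{V}) \in \SEn$ and auxiliary state $Z = (I_3,V_Z,A_Z) \in \SIMn$ evolve by
\begin{equation}\label{eq:observer}
\begin{aligned}
\dot{\hat{X}} &= (G + N + Z\Delta Z^{-1})\hat{X} + \hat{X}(U-N), \\
\dot{Z} &= (G+N)Z - Z\Gamma,
\end{aligned}
\end{equation}
with corrections $\Delta = (\Omega_\Delta, W_\Delta)$ and $\Gamma = (0,W_\Gamma,S_\Gamma)$.
The second equation reads
\begin{equation}\label{eq:Z}
\begin{aligned}
\dot{A}_Z &= S_N A_Z - A_Z S_\Gamma, \\
\dot{V}_Z &= W_G A_Z - W_\Gamma - V_Z S_\Gamma .
\end{aligned}
\end{equation}
The error $\bar{E} := Z^{-1}X\hat{X}^{-1}Z$ has components $\RE = R\hat{R}^\top$ and
\begin{align}\label{eq:VE}
\VE = (VA_Z - V_Z) - \RE(\hat{V}A_Z - V_Z).
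\end{align}
The product rule gives $\dot{\bar{E}} = \Gamma\bar{E} - \bar{E}\Gamma - \bar{E}\Delta$, that is,
\begin{subequations}
\begin{align}
\dot{R}_{\bar{E}} &= -\RE\Omega_\Delta^\times, \label{eq:dRE} \\
\dot{V}_{\bar{E}} &= -\VE S_\Gamma + (I_3 - \RE)W_\Gamma - \RE W_\Delta. \label{eq:dVE}
\end{align}
\end{subequations}

\subsection{Linear Form of the Correction Terms}

Take gains $k_x, k_p, k_{Rx}, k_{Rp}, q > 0$ and $k_m \ge 0$, and abbreviate
\begin{gather*}
\kappa_x = k_x + k_{Rx}, \qquad \kappa_p = k_p + nk_{Rp}, \\
w_x = 4k_{Rx}\sigma, \qquad w_p = 4k_{Rp}, \qquad w_m = 4k_m, \\
B_x = A_Z^{-1}C_x, \qquad B_p = A_Z^{-1}C .
\end{gather*}
Let $\hat{x} = \hat{V}C_x$ and $\hat{Y} = -\hat{R}^\top\hat{V}C$.
Summed over the three sensors, the corrections of \cite{source} are
\begin{equation}\label{eq:corrections}
\begin{aligned}
W_\Delta &= \kappa_x\sigma(x - \hat{x})B_x^\top - \kappa_p\hat{R}(Y - \hat{Y})B_p^\top, \\
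W_\Gamma &= -\kappa_x\sigma(x - V_ZB_x)B_x^\top + \kappa_p V_ZB_pB_p^\top, \\
S_\Gamma &= qI - \tfrac12\big(k_x\sigma B_xB_x^\top + k_pB_pB_p^\top\big), \\
\Omega_\Delta &= w_x(\hat{x} - V_ZB_x)\times(x - V_ZB_x) \\
&\quad + w_p(V_ZB_p\one)\times\hat{R}(Y - \hat{Y})\one \\
&\quad + w_m(\hat{R}y_m)\times\ym .
\end{aligned}
\end{equation}
The case $k_m = 0$ is the observer of \cite{revised}.
Since $\Gamma$ does not involve $\hat{X}$, we regard $X$ and $Z$ as fixed signals and vary only the initial estimate, or equivalently the initial error.

\subsubsection{Translation}
Let $u = (0\ \ 1\ \ \one^\top)^\top$ and define
\begin{align*}
D &= xu^\top A_Z - V_Z, \qquad J = D - \RE^\top(D - \VE), \\
K &= \kappa_x\sigma B_xB_x^\top + \kappa_pB_pB_p^\top, \qquad M = S_\Gamma + K \succeq qI .
\end{align*}
To the three sensors we attach the vectors $\mu_m = \nu_m = \ym$ and
\begin{align*}
\mu_x &= DB_x, & \nu_x &= (D - \VE)B_x, \\
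\mu_p &= -DB_p\one, & \nu_p &= -(D - \VE)B_p\one .
\end{align*}
All sums below run over $i \in \{x,p,m\}$.

\begin{lemma}\label{lem:translation}
One has $W_\Gamma = -DK$, $W_\Delta = JK$, and
\begin{align}
\Omega_\Delta &= \textstyle\sum_i w_i(\RE^\top\nu_i)\times\mu_i, \label{eq:Omega} \\
\dot{V}_{\bar{E}} &= -\VE M, \label{eq:linV} \\
\dot{D} &= -DM + (vu^\top - W_G)A_Z. \label{eq:linD}
\end{align}
\end{lemma}

\begin{proof}
Since $u^\top C_x = 1$ and $u^\top C = 0$, we have $DB_x = x - V_ZB_x$ and $DB_p = -V_ZB_p$.
By \eqref{eq:VE}, $D - \VE = (xu^\top - V)A_Z + \RE(\hat{V}A_Z - V_Z)$, so
\begin{align*}
\RE^\top(D - \VE)B_x &= \hat{x} - V_ZB_x, \\
\RE^\top(D - \VE)B_p &= \hat{R}(Y - \hat{Y}) - V_ZB_p .
\end{align*}
Substituting these four identities in \eqref{eq:corrections} gives the formulas for $W_\Gamma$, $W_\Delta$ and $\Omega_\Delta$.
Then $(I_3 - \RE)W_\Gamma - \RE W_\Delta = -\VE K$, and \eqref{eq:dVE} becomes \eqref{eq:linV}.
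Finally, \eqref{eq:Z} and $u^\top S_N = 0$ give $\dot{D} = (vu^\top - W_G)A_Z - DS_\Gamma + W_\Gamma$, which is \eqref{eq:linD}.
\end{proof}

Equation \eqref{eq:linV} also appears in \cite{source}.
It shows that, once the initial value of $\VE$ is fixed, the signals $\nu_i$ do not depend on $\RE$.
Neither do the $\mu_i$.

\subsubsection{Rotation}
Define a matrix $H(t)$ and a real-linear map $F(t)$ of the quaternions by
\begin{align*}
H = -\textstyle\sum_i w_i\,\mu_i^\times\mu_i^\times, \qquad
F\xi = \tfrac12\sum_i w_i(\mu_i - \nu_i)\,\xi\,\mu_i .
\end{align*}
Note that $b^\top Hb = \sum_i w_i|\mu_i \times b|^2 \ge 0$ for all $b \in \mathbb{R}^3$.

\begin{lemma}\label{lem:lift}
Let $\xi = \eta + \varepsilon$ solve the linear equation
\begin{align}\label{eq:lift}
\dot{\xi} = -H\varepsilon + F\xi
\end{align}
with $\Rot(\xi(t_0)) = \RE(t_0)$.
Then $\Rot(\xi(t)) = \RE(t)$ for $t \ge t_0$.
\end{lemma}

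\begin{proof}
For any vector $\mu$,
\begin{align*}
\mu\xi\mu + |\mu|^2\xi = \mu(\xi\mu - \mu\xi) = -2\mu\times(\mu\times\varepsilon).
\end{align*}
Hence \eqref{eq:lift} is the same as $2\dot{\xi} = -\sum_i w_i(\nu_i\xi\mu_i + |\mu_i|^2\xi)$.
By linearity $\xi$ never vanishes, and $\xi^{-1}\nu_i\xi = \Rot(\xi)^\top\nu_i$.
The vector part of $2\xi^{-1}\dot{\xi}$ is therefore $-\sum_i w_i(\Rot(\xi)^\top\nu_i)\times\mu_i$.
So $\Rot(\xi)$ solves \eqref{eq:dRE} with \eqref{eq:Omega}, and uniqueness of solutions gives the claim.
\end{proof}

\subsection{Observer Analysis}

We first check that the coefficients of these linear equations are bounded and exciting.
As in \cite{source}, \eqref{eq:Z} shows that $P := A_ZA_Z^\top$ satisfies
\begin{align}\label{eq:P}
\dot{P} = S_NP + PS_N^\top - 2qP + Q,
\end{align}
where $Q = k_x\sigma C_xC_x^\top + k_pCC^\top$.

\begin{lemma}\label{lem:bounds}
The state $Z$ exists for all $t \ge 0$, and $A_Z$ and $A_Z^{-1}$ are bounded.
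If $v$ is bounded, then so are $D$ and $H$, and $\|F\| \le c|\VE|$.
\end{lemma}

\begin{proof}
The solution of \eqref{eq:P} satisfies $c^{-1}I \preceq P \preceq cI$ (Appendix \ref{app:P}).
Thus $A_Z$ stays in a compact subset of $\mathbf{GL}(n+2)$ and exists for all time, as does the solution $D$ of the linear equation \eqref{eq:linD}.
If $v$ is bounded, then $\tfrac12\ddt|D|^2 \le -q|D|^2 + c|D|$, so $D$ is bounded.
The claims about $H$ and $F$ follow from their definitions.
\end{proof}

\begin{lemma}\label{lem:excitation}
Let $v$ be bounded. Then $H$ is PE if either
\begin{itemize}
\item[(a)] $k_m > 0$ and $\ym \times \evec \ne 0$, or
\item[(b)] $|\mu_x\times\mu_p| \ge \delta$ whenever $\sigma = 1$, for some $\delta > 0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $b$ be any unit vector.
In case (b), whenever $\sigma = 1$,
\begin{align*}
\delta \le |\mu_p||\mu_x\times b| + |\mu_x||\mu_p\times b| \le c\,(b^\top Hb)^{1/2},
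\end{align*}
and the claim follows because $\sigma$ is TPE.

In case (a), the idea is that the corrections must balance gravity.
By \eqref{eq:Z},
\begin{align}\label{eq:fall}
\ddt(V_ZA_Z^{-1}) = W_G - W_\Gamma A_Z^{-1} - V_ZA_Z^{-1}S_N .
\end{align}
The vectors $v_Z := V_ZA_Z^{-1}C_v = -DA_Z^{-1}C_v$ and $z := P^{-1}C_v$ are bounded, and the first column of \eqref{eq:fall} is
\begin{align*}
\dot{v}_Z = g\evec + \kappa_x\sigma\mu_x\,C_x^\top z + \kappa_pDB_p\,C^\top z .
\end{align*}
Let $f$ be the difference of two columns of $C$.
Then $S_Nf = S_N^\top f = 0$ and $Qf = k_pf$.
By \eqref{eq:P}, $d := Pf - \frac{k_p}{2q}f$ solves $\dot{d} = (S_N - 2qI)d$, so $d = O(e^{-qt})$.
As $z^\top Pf = C_v^\top f = 0$, we get $z^\top f = O(e^{-qt})$.
The entries of $C^\top z$ therefore agree up to $O(e^{-qt})$, and
\begin{align*}
g\evec = \dot{v}_Z + \alpha_x\sigma\mu_x + \alpha_p\mu_p + O(e^{-qt})
\end{align*}
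with bounded scalars $\alpha_x(t), \alpha_p(t)$.
Take the cross product with $b$ and integrate over $[t,t+L]$.
Using also $|\ym\times b| \le c\,(b^\top Hb)^{1/2}$, we obtain
\begin{align*}
L\big(|\evec\times b| + |\ym\times b|\big) \le c + c\int_t^{t+L}(b^\top Hb)^{1/2}.
\end{align*}
The bracket on the left has a positive minimum on the unit sphere.
By Cauchy--Schwarz, $L \le c_0 + c_0(L\int_t^{t+L}b^\top Hb)^{1/2}$ with $c_0$ independent of $t$, $L$ and $b$.
Choosing $L = 2c_0$ gives $\int_t^{t+L}H \succeq I/L$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:system} with $\sigma$ TPE, and the observer \eqref{eq:observer}, \eqref{eq:corrections} with any gains $k_x,k_p,k_{Rx},k_{Rp},q > 0$, $k_m \ge 0$, any $V_Z(0)$ and any invertible $A_Z(0)$.
Assume that $v$ is bounded.
Assume also that $k_m > 0$ and $\ym\times\evec \ne 0$, or more generally that $H$ is PE.
Then:
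\begin{itemize}
\item[(i)] Along each solution, $\Delta$ and $\Gamma$ are bounded.
\item[(ii)] $|\VE(t)| \le e^{-q(t-t_0)}|\VE(t_0)|$ for all $t \ge t_0 \ge 0$.
\item[(iii)] The identity is AGAS and uniformly locally exponentially stable for $\bar{E} = (\RE,\VE)$.
More precisely, for each $t_0$ and $\VE(t_0)$ there is $R_* \in \SO$ such that $\bar{E} \to I_{n+5}$ exponentially if $\tr(R_*^\top\RE(t_0)) \ne -1$.
Otherwise $\bar{E}$ approaches
\begin{align*}
\mathcal{E}_u = \{\bar{E} \in \SEn \mid \tr(\RE) = -1\}.
\end{align*}
This set contains every equilibrium other than the identity.
It is unstable: solutions converging to the identity start arbitrarily near each of its points.
\item[(iv)] If $\bar{E} \to I_{n+5}$, then $\hat{X} - X \to 0$.
\end{itemize}
\end{thm}

\begin{proof}
\underline{Proof of items (i) and (ii)}:
By \eqref{eq:linV}, $\ddt|\VE|^2 \le -2q|\VE|^2$.
This gives (ii) and, since $\SO$ is compact, existence for all time.
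Lemma \ref{lem:translation} and the formula for $S_\Gamma$ express the corrections as polynomials in $\sigma$, $A_Z^{-1}$, $D$, $\RE$ and $\VE$.
These are bounded by Lemma \ref{lem:bounds} and (ii).

\underline{Proof of item (iii)}:
Fix $t_0$ and $\VE(t_0)$, and thereby the linear equation \eqref{eq:lift}.
Put $\rho = |\VE(t_0)|$ and $\phi(t) = \int_t^\infty\|F\|$.
Since $\|F(t)\| \le c\rho e^{-q(t-t_0)}$, we have $\phi(t_0) \le c\rho$ and $\phi(t) \to 0$.

As $H \succeq 0$, Gr\"onwall's inequality gives $|\xi(s)| \le e^{\phi(t)-\phi(s)}|\xi(t)|$ for $s \ge t \ge t_0$.
Integrating $|\dot{\eta}| \le \|F\||\xi|$ shows that $\eta(\infty)$ exists and that
\begin{align}\label{eq:scalar}
|\eta(s) - \eta(t)| \le (e^{\phi(t)} - 1)|\xi(t)|, \qquad t \le s \le \infty .
\end{align}
Lemma \ref{lem:pe}, with $\lambda$ decreased so that $\lambda < q$, and variation of constants give
\begin{align}\label{eq:vector}
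|\varepsilon(t)| \le ce^{-\lambda(t-t_0)}\big(|\varepsilon(t_0)| + \rho e^{\phi(t_0)}|\xi(t_0)|\big).
\end{align}

\emph{Local stability.}
Let $\theta$ be the angle of $\RE$, and normalise $|\xi(t_0)| = 1$.
Suppose $\theta(t_0) \le \pi/2$ and $\rho$ is small enough, independently of $t_0$, that $e^{\phi(t_0)} \le 6/5$.
By \eqref{eq:scalar}, $|\eta(t)| \ge 1/\sqrt2 - 1/5 > 1/2$ for all $t \ge t_0$.
Then \eqref{eq:vector} yields
\begin{align*}
\theta(t) \le 4|\varepsilon(t)| \le ce^{-\lambda(t-t_0)}(\theta(t_0) + \rho).
\end{align*}
Together with (ii), this is uniform local exponential stability.

\emph{Convergence.}
Now let $\rho$ be arbitrary.
By linearity, $\eta(\infty) = \langle\zeta,\xi(t_0)\rangle$ for some fixed quaternion $\zeta$.
Choose $t_1$ with $e^{\phi(t_1)} < 2$.
The solution with $\xi(t_1) = 1$ has $\eta(\infty) \ne 0$ by \eqref{eq:scalar}, so $\zeta \ne 0$.
Set $R_* = \Rot(\zeta)$.
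By \eqref{eq:trace}, $\eta(\infty) = 0$ exactly when $\tr(R_*^\top\RE(t_0)) = -1$.

If $\eta(\infty) \ne 0$, then $\tan(\theta/2) = |\varepsilon|/|\eta| \to 0$ exponentially by \eqref{eq:vector}.
If $\eta(\infty) = 0$, then \eqref{eq:scalar} with $s = \infty$ gives $|\eta(t)|/|\xi(t)| \le e^{\phi(t)} - 1 \to 0$, so $\tr(\RE) \to -1$.
In particular, every equilibrium other than the identity lies in $\mathcal{E}_u$.

The basin of the identity is open, by local stability and continuous dependence on initial conditions.
For each $\VE(t_0)$, its complement consists of the rotations $\Rot(\xi)$ with $\xi \perp \zeta$, which form a surface in $\SO$.
By Fubini's theorem the complement has measure zero.
This proves AGAS.
It also shows that the basin is dense, which is the stated instability of $\mathcal{E}_u$.

\underline{Proof of item (iv)}:
By (iii), convergence to the identity is exponential.
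Rearranging \eqref{eq:VE},
\begin{align*}
(V - \hat{V})A_Z = (I_3 - \RE^\top)(VA_Z - V_Z) + \RE^\top\VE .
\end{align*}
The factor $VA_Z - V_Z = (V - xu^\top)A_Z + D$ grows at most linearly, and $A_Z^{-1}$ is bounded, so $\hat{V} - V \to 0$.
Also $\hat{R} - R = (\RE^\top - I_3)R \to 0$.
\end{proof}

Case (a) of Lemma \ref{lem:excitation} gives \cite[Theorem 1]{source} under the two added hypotheses.
Case (b) with $k_m = 0$ gives \cite[Theorem 1]{revised}, where $\mu_p$ is called $\mu_Z$.
Both papers speak of $\mathcal{E}_u$ as the unstable equilibria, and \cite{revised} intersects it with $\{\VE = 0\}$, which item (ii) permits.
Its points need not all be stationary, so we have stated this property in the form of item (iii).

\section{Examples}\label{sec:examples}

The two examples below allow any gains and any $A_Z(0)$, including those prescribed in \cite{source}.

\emph{Unbounded velocity.}
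Let $\sigma \equiv 1$ and $x(t) = t^2\mathbf{e}_1$, and suppose that $W_\Gamma$ is bounded.
We have $-W_\Gamma A_Z^\top = \kappa_xDB_xC_x^\top + \kappa_pDB_pC^\top$, and the columns of $(C_x\ C)$ are independent.
Hence $DB_x$ and $DB_p$ are bounded.
Let $f$ be $C_x$ minus the first column of $C$.
Then $V_ZA_Z^{-1}f = x - DA_Z^{-1}f$ grows quadratically, although by \eqref{eq:fall} its derivative $-W_\Gamma A_Z^{-1}f$ is bounded.
This contradiction shows that item (i) fails.

\emph{Vertical magnetic field.}
Let $\ym = \evec$, $x \equiv 0$ and $V_Z(0) = 0$.
By \eqref{eq:linD}, the columns of $D$ remain multiples of $\evec$, and so do all the $\mu_i$.
By \eqref{eq:Omega}, every error $(\exp(\psi\evec^\times),0)$ is an equilibrium.
Item (iii) therefore fails.

More generally, for bounded $v$, item (iii) holds \emph{only if} $H$ is PE.
Indeed, when $\VE = 0$, $\eta$ is constant and $\dot{\varepsilon} = -H\varepsilon$.
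Uniform exponential stability then provides $L$ with $|\varepsilon(t+L)| \le |\varepsilon(t)|/2$ for all solutions and all $t$.
For a unit vector $b = \varepsilon(t)$,
\begin{align*}
\tfrac12 \le \int_t^{t+L}b^\top H\varepsilon \le c\Big(\int_t^{t+L}b^\top Hb\Big)^{1/2}.
\end{align*}

\section{Conclusion}

This paper reduced the error dynamics of the observer of \cite{source} to the two linear equations \eqref{eq:linV} and \eqref{eq:lift}.
Under TPE GNSS availability, bounded velocity and persistent excitation, the estimates \eqref{eq:scalar} and \eqref{eq:vector} give local exponential stability, almost-global convergence and the shape of the exceptional set.
With the magnetometer in use, a non-vertical magnetic field suffices for the excitation.
The gains may be chosen without knowing the GNSS constants $T$ and $\tau$.

\appendices

\section{Proof of Lemma \ref{lem:pe}}\label{app:pe}

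Let $\|H\| \le h$ and put
\begin{align*}
d = \int_t^{t+L}y^\top Hy = \tfrac12\big(|y(t)|^2 - |y(t+L)|^2\big).
\end{align*}
By Cauchy--Schwarz, $|y(s) - y(t)| \le \sqrt{hLd}$ on $[t,t+L]$.
The triangle inequality for the seminorm $f \mapsto (\int_t^{t+L}f^\top Hf)^{1/2}$ then gives $\sqrt{\beta}\,|y(t)| \le (1 + hL)\sqrt{d}$.
So the non-increasing function $|y|$ contracts by a fixed factor less than one over each interval of length $L$.

\section{Proof of Boundedness of $P$}\label{app:P}

As remarked in \cite{revised}, $P$ is an observability Gramian with forgetting, and the standard argument for such Gramians applies.
Since $S_N^2 = 0$, the solution of \eqref{eq:P} is
\begin{align*}
P(t) = \Phi(t)P(0)\Phi(t)^\top + \int_0^t\Phi(r)Q(t-r)\Phi(r)^\top\mathrm{d}r,
\end{align*}
where $\Phi(r) = e^{-qr}(I + rS_N)$.
The decay of $\Phi$ gives the upper bound.
The first term gives a positive lower bound on $[0,T]$.

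For $t > T$, choose $r_0 \in [0,T]$ such that $\sigma(t-r) = 1$ for $r_0 < r < r_0 + \tau$.
For a unit vector $z = (z_v,z_x,z_p) \in \mathbb{R}\times\mathbb{R}\times\mathbb{R}^n$, put $\ell(r) = z_x - rz_v$.
Then
\begin{align*}
z^\top P(t)z \ge \int_{r_0}^{r_0+\tau}e^{-2qr}\big(k_x\ell^2 + k_p|\ell\one - z_p|^2\big)\mathrm{d}r .
\end{align*}
The integral could vanish only if $\ell \equiv 0$ and $z_p = 0$, that is, if $z = 0$.
It is continuous in $(r_0,z)$ on a compact set, so it has a positive minimum that does not depend on $t$.

\end{document}
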